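# Blow-up and existence of optimal solutions for boundary control problems of the Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The viscous Burgers equation on an interval with square integrable Robin boundary controls is studied. For bounded Robin coefficients $\sigma_0,\sigma_1$ it is globally solvable for all data if and only if $\sigma_0\le0\le\sigma_1$. This corrects a theorem of Volkwein (2001). For constant coefficients, every solution that blows up does so at the rate $(T_*-t)^{-1}$ in $L^2$, with one of at most three explicit piecewise linear profiles, whatever the controls are. The singularity fills a zone of depth $\nu/|\sigma_i|$ at one or both ends. For arbitrary bounded coefficients, a feasible quadratic tracking problem has a solution if the cost observes a part of each such zone, uniformly in time. For constant coefficients, unconstrained controls and a nonzero, time-independent, purely distributed observation, this condition is also necessary for existence with all data.

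**Keywords:** optimal control, Burgers' equation, Robin boundary conditions, blow-up profile, vanishing viscosity.

## 1. Introduction

We study the boundary control problem

$$\min J(y,u,v)=\frac12\int_\Omega\alpha_\Omega|y(T)-z_\Omega|^2dx+\frac12\int_Q\alpha_Q|y-z_Q|^2dx\,dt+\frac12\int_0^T(\beta u^2+\gamma v^2)\,dt\tag{P}$$

subject to $(u,v)\in U_{\sf ad}\times V_{\sf ad}$ and to the state equation

$$y_t-\nu y_{xx}+yy_x=f\quad\text{in }Q=(0,T)\times\Omega,\quad\Omega=(0,1),\tag{1.1a}$$
$$\nu y_x(\cdot,0)+\sigma_0y(\cdot,0)=u,\qquad\nu y_x(\cdot,1)+\sigma_1y(\cdot,1)=v,\tag{1.1b}$$
$$y(0)=y_0.\tag{1.1c}$$

Here $\nu,\beta,\gamma>0$, $\sigma_0,\sigma_1\in L^\infty(0,T)$, $y_0\in L^\infty(\Omega)$, $f,z_Q\in L^2(Q)$ and $z_\Omega\in L^2(\Omega)$. The weights $\alpha_\Omega,\alpha_Q$ are bounded and non-negative. The sets $U_{\sf ad},V_{\sf ad}\subset L^2(0,T)$ are closed and convex.

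Volkwein (2001) derived first- and second-order conditions for (P) with box constraints. His existence theorem for (P) rests on his Theorem 2.3, which asserts that (1.1) is globally solvable for all such data. In this generality the assertion is false. The elementary solution $y=(2-x)/(T-t)$ satisfies (1.1) with $f=u=v=0$, $\sigma_0=\nu/2$ and $\sigma_1=\nu$. The gap is in the continuation argument, whose time step is taken independent of the size of the state.

This leaves three questions: when the state exists, how it can fail to exist, and when (P) has a solution nevertheless. To answer them, set

$$\kappa_0=\sigma_0/\nu,\qquad\kappa_1=-\sigma_1/\nu,\qquad\bar\kappa_i=\operatorname{ess\,sup}\kappa_i.$$

We call the end $i\in\{0,1\}$ *amplifying* if $\bar\kappa_i>0$. Its *zone* is then

$$\Omega_i=\{x\in\Omega:|x-i|<\ell_i\},\qquad\ell_i=1/\bar\kappa_i.$$

We prove the following.

1. The state exists for all data if and only if no end is amplifying (Theorem 2.3).
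2. For constant coefficients, every solution that blows up at a time $T_*$ satisfies
$$(T_*-t)\,y(t)\to-\frac12\frac{d}{dx}\max_{i\in I}(\ell_i-|x-i|)_+^2\quad\text{in }L^2(\Omega)$$
for a non-empty set $I$ of amplifying ends (Theorem 4.2). No sign or monotonicity is assumed for the solution or the data.
3. A feasible problem (P) has a solution if $\int_{\Omega_i}\alpha_Q(t,x)\,dx$ is bounded away from zero for each amplifying end. For constant coefficients, a terminal observation in $\Omega_i$ also suffices (Theorem 5.1). The length $\ell_i$ is sharp (Theorem 6.1 and Corollary 6.2).

The homogeneous problem with dissipative Robin conditions was studied by Byrnes et al. (1998) and Ly et al. (1997). Blow-up for convection-diffusion equations with autonomous boundary or interior sources is known, see Levine (1988), Anderson and Deng (1995) and Rault (2010), so its mere occurrence is not new. The obstacle in (1.1) is the cubic boundary term in the energy identity. The same term appears for the Navier–Stokes equations with do-nothing conditions, where Lanzendörfer and Hron (2019) found radial flows that blow up.

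For control problems with a state equation that may blow up, existence is usually obtained by tracking in a stronger norm, see Lions (1985) and, for do-nothing conditions, Vexler and Wagner (2025). We keep the $L^2$ cost, which is supercritical for the parabolic scaling of (1.1a), and the observed set may stay away from the boundary. We know of no earlier classification as in item 2 or geometric criterion as in item 3.

The proofs rescale large states and classify the limits, a general strategy for which we refer to Poláčik et al. (2007). Here the limits are inviscid, and the main work is to identify the law that the Robin condition leaves behind at the boundary. We use classical tools: exponential test functions, a two-point version of the one-sided estimate of Oleinik (1957), and the transformation of Hopf (1950) and Cole (1951). The last step of Theorem 4.2 uses the localization of peaking boundary data for the heat equation, see Samarskii et al. (1995).

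Section 2 contains the a priori estimates. Limits of large states are analysed in Section 3, and blow-up in Section 4. Section 5 treats the existence of optimal controls, and Section 6 gives an example without one. The proof of Theorem 2.3 is in the Appendix.

## 2. Preliminaries

Replacing $y$ by $\nu^{-1}y(t/\nu,x)$, we assume $\nu=1$. This changes neither $\ell_i$ nor $(T_*-t)y$. With $g_0=-u$, $g_1=v$ and the outward derivative $\partial_{\mathbf n}$, condition (1.1b) reads

$$\partial_{\mathbf n}y=\kappa_iy+g_i\quad\text{at }x=i.$$

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $y_\pm=\max(\pm y,0)$, and

$$k(t)=\|f(t)\|_1+|g_0(t)|+|g_1(t)|,\qquad k\in L^2(0,T).$$

The reflection $y(t,x)\mapsto-y(t,1-x)$ exchanges the two ends, and also $y_+$ and $y_-$. We therefore often argue for $i=0$ only.

Weak solutions are taken in $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$, as in Volkwein (2001). This space is embedded in $C([0,T];L^2(\Omega))\cap L^4(0,T;L^\infty(\Omega))$. The following local facts are standard consequences of Agmon's and Gronwall's inequalities, the implicit function theorem and parabolic regularity. Compare Proposition 2.5, Section A.1 and inequality (A.13) of that paper.

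**(L1)** There is a unique maximal solution. Either it belongs to $W(0,T)$, or it *blows up* at some $T_*\le T$: it lies in $W(0,T')$ for all $T'<T_*$, and $\|y(t)\|_2\to\infty$ as $t\uparrow T_*$. Its norm in $W(0,T')$ is bounded in terms of the data and $\max_{[0,T']}\|y(t)\|_2$.

**(L2)** Existence on $[0,T']$ persists under small perturbations of $y_0,f,g_i$ in $L^2$ and of $\kappa_i$ in $L^4$. The solution depends continuously on these data in $W(0,T')$.

**(L3)** Solutions with the same $f,g_i,\kappa_i$ that are ordered at one time remain ordered.

**(L4)** If $y_0$ is continuous and $f,g_i,\kappa_i$ are smooth, the solution is *classical*: it is continuous, and smooth up to $\partial\Omega$ after the initial time.

The potential

$$\Psi(t,x)=\int_0^t\Big(\tfrac12y(r,0)^2+\kappa_0y(r,0)+g_0\Big)dr-\int_0^xy(t,\xi)\,d\xi$$

satisfies

$$\Psi_x=-y,\quad\Psi_t=\tfrac12y^2-y_x-\int_0^xf\,d\xi,\quad\big|\Psi_t(t,i)-\tfrac12y(t,i)^2\big|\le C|y(t,i)|+k(t).\tag{2.1}$$

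Since $L^2$ controls need not produce bounded states, we replace the maximum by

$$m_\lambda[z]=\frac1\lambda\log\int_\Omega2\cosh(\lambda z_+)\,dx,\qquad\lambda>0.$$

Jensen's inequality gives $\|z_+\|_2\le m_\lambda[z]\le\|z_+\|_\infty+\lambda^{-1}\log2$.

LEMMA 2.1 *Let $z$ be classical. Suppose that, wherever $z>0$,*
$$z_t+\vartheta z_x-z_{xx}\le\varphi,\qquad|\vartheta|\le\Theta(t),\qquad\partial_{\mathbf n}z(t,i)\le h_i(t),$$
*with $\varphi,h_i\ge0$. Put $\Gamma=\|\varphi\|_1+h_0+h_1$, $m=m_\lambda[z]$ and $d=(\|z_+\|_\infty-m)_+$. Then*
$$\lambda m'+\tfrac14e^{2\lambda d}\le1+(\Theta+\lambda\Gamma)^2.\tag{2.2}$$

Proof. Let $\eta(z)=\cosh(\lambda z_+)$ and
$$E=\int_\Omega\eta(z)\,dx,\qquad D=\frac{\lambda^2}E\int_{\{z>0\}}\eta(z)z_x^2\,dx,\qquad R=1+\sqrt D.$$
Since $0\le\eta'\le\lambda\eta$, we have $\int|\eta'(z)z_x|\,dx\le E\sqrt D$. Hence $\max\eta(z)\le ER$, which gives $e^{\lambda d}\le R$. Testing with $\eta'(z)$ and using $D\ge R^2/2-1$, we get
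$$\lambda m'=E'/E\le-D+\Theta\sqrt D+\lambda\Gamma R\le1-\tfrac14R^2+(\Theta+\lambda\Gamma)^2.\qquad■$$

For a solution $y$ set
$$m_\pm=m_1[\pm y],\qquad M=\max(m_+,m_-),\qquad d_\pm=(\|y_\pm\|_\infty-m_\pm)_+.$$
Apply Lemma 2.1 to $\pm y$, with $\Theta=\|y_\pm\|_\infty$ and $\Gamma\le C\|y_\pm\|_\infty+k$. The exponential absorbs all powers of $d_\pm$, and $m_\pm\ge\log2$. Thus
$$m_\pm'+d_\pm^4\le C(m_\pm^2+k^2),\tag{2.3}$$
where $C$ depends only on the bounds for $|\kappa_i|$.

By (L2) and (L4), a weak solution is a limit in $W(0,T')$ of classical solutions whose data obey the same bounds. Along this approximation, (2.2) with $\lambda=2$ bounds $\int\cosh(2y_\pm)\,dx$, so $m_\pm$ converge uniformly. Hence $m_\pm$ are continuous for weak solutions, and (2.3) holds for them in integrated form.

PROPOSITION 2.2 *Let $\bar\kappa_0\le0$. Then every solution on $[0,T']\subset[0,T]$ satisfies*
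$$\max_{[0,T']}\|y_+\|_2+\int_0^{T'}\|y_+\|_\infty^2\,dt\le C,$$
*where $C$ depends only on $T$ and on bounds for the data. If $\bar\kappa_1\le0$, the same holds for $y_-$.*

Proof. We may assume that $y$ is classical. Choose $c>0$ with $c\tanh c\ge\bar\kappa_1$, and put $\rho=e^{c^2t}\cosh cx$ and $z=y/\rho$. Then
$$z_t+(y-2\rho_x/\rho)z_x-z_{xx}=f/\rho-\rho_xz^2\le|f|,$$
and $\partial_{\mathbf n}z\le|g_i|$ where $z>0$. For $\lambda\ge1$, Lemma 2.1 gives
$$\lambda m'+d^2\le C_1(1+m^2)+2\lambda^2k^2$$
with $C_1$ independent of $\lambda$.

Let $A=1+\int_0^Tk^2dt$ and $\delta=1/(37C_1A)$. Suppose that $\|z_+(t_0)\|_\infty\le K$ with $K\ge A$, and take $\lambda=K/A$. As long as $m\le6K$ and $t-t_0\le\delta$,
$$m(t)+\lambda^{-1}\int_{t_0}^td^2\,dr\le2K+37C_1AK\delta+2K=5K.$$
So $m\le5K$ on $[t_0,t_0+\delta]\cap[0,T']$, and the integral of $d^2$ over this interval is at most $5K^2$. Unless $T'$ has been reached, some $t_1\in[t_0+\delta/2,t_0+\delta]$ satisfies $\|z_+(t_1)\|_\infty\le(5+\sqrt{10/\delta})K$. Since $\delta$ does not depend on $K$, at most $1+2T/\delta$ steps cover $[0,T']$. ■

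THEOREM 2.3 *If $\sigma_0\le0\le\sigma_1$ a.e., then (1.1) has a unique solution in $W(0,T)$ for all data, and bounded sets of data give bounded sets of solutions. Otherwise there are a constant $y_0$ and controls $u,v\in L^\infty(0,T)$ for which the solution with $f=0$ blows up before time $T$.*

The proof is given in the Appendix.

## 3. Limits of large states

DEFINITION 3.1 *Let $y^n$ be solutions with fixed coefficients $\kappa_i$ and bounded data $y_0^n,f^n,g_i^n$. Let $\varepsilon_n\downarrow0$ and $t_n/\varepsilon_n\to\infty$, and let $S$ be one of the intervals $(-\infty,0)$, $(-\infty,0]$, $\mathbb R$. We call*
$$Y^n(s,x)=\varepsilon_ny^n(t_n+\varepsilon_ns,x)$$
*a* rescaled sequence on $S$ *if, for each $s\in S$, $y^n$ exists on $[0,t_n+\varepsilon_ns]$ for large $n$ and*
$$\Lambda(s)=\limsup_{n\to\infty}\ \varepsilon_n\max_{[0,t_n+\varepsilon_ns]}M^n<\infty.$$

We write $\varepsilon$ for $\varepsilon_n$ and pass to subsequences without notice. Constants may depend on a compact subinterval of $S$. By the approximation above, we may assume that the $y^n$ are classical, with uniformly bounded smooth coefficients $\kappa_i^n\le\bar\kappa_i$. Constant coefficients are left unchanged.

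The equation becomes $Y^n_s+Y^nY^n_x-\varepsilon Y^n_{xx}=\varepsilon^2f^n$. Put $\mu_\pm^n(s)=\varepsilon m^n_\pm(t_n+\varepsilon s)$. By (2.3), $\int(\varepsilon d_\pm)^4ds=O(\varepsilon^2)$ on compact intervals, and so
$$\|Y^n_\pm(s)\|_\infty\le\mu^n_\pm(s)+e_n(s),\qquad e_n\to0\text{ in }L^4_{\rm loc}(S).\tag{3.1}$$
Also by (2.3),
$$\mu^n_\pm(s)\le\mu^n_\pm(r)+C\int_r^s(\mu_\pm^n)^2+C\varepsilon\qquad(r<s).\tag{3.2}$$

The next lemma removes the controls and the force. Its hypotheses hold for almost every $a\in S$ and every $b\in S$ with $b>a$. Except in the Appendix we take $\tilde\kappa_i^n=\kappa_i^n(t_n+\varepsilon\,\cdot)$.

LEMMA 3.2 *Let $\|Y^n(a)\|_\infty$ and $\max_{[a,b]}\mu_\pm^n$ be bounded. Let $\tilde\kappa_i^n$ be smooth and uniformly bounded, with $\tilde\kappa_i^n-\kappa_i^n(t_n+\varepsilon\,\cdot)\to0$ in $L^2(a,b)$. Define $Z^n$ by*
$$Z_s+Y^nZ_x=\varepsilon Z_{xx},\qquad\partial_{\mathbf n}Z=\tilde\kappa_i^nZ,\qquad Z(a)=Y^n(a).$$

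a) *$|Z^n|\le L$ for some $L\ge1$, and $\zeta^n=Y^n-Z^n\to0$ in $C([a,b];L^2(\Omega))\cap L^4(a,b;L^\infty(\Omega))$.*

b) *Uniformly for $x\le x'$ and for $s$ in compact subsets of $(a,b]$,*
$$Z^n(s,x')-Z^n(s,x)\le C(x'-x)+o(1).\tag{3.3}$$

c) *Let $B$ be smooth on $[r,r']\times\overline\Omega$, where $[r,r']\subset[a,b]$, with $B_s+BB_x\ge0$ and $Z^n(r)\le B(r)$. Suppose that at each end either $B>L$ throughout, or $\partial_{\mathbf n}B\ge\tilde\kappa_i^nB+c$ throughout, with a fixed $c>0$. Then $Z^n\le B+o(1)$ uniformly. The same holds with these inequalities reversed and $L,c$ replaced by $-L,-c$.*

Proof. We omit the index $n$. By (3.1), $\|Y\|_\infty$ is bounded in $L^4(a,b)$.

a) For large $c$, the function $\cosh(c(x-\frac12))\exp\int_a^s(c^2+c\|Y\|_\infty)$ is a supersolution of the linear problem. This bounds $Z$.

Apply Lemma 2.1, in the time variable $t$, to $z=\pm\zeta/\varepsilon$. We may take $\Theta=\|y\|_\infty$ and $\Gamma\le C\|z_+\|_\infty+\tilde k$, where
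$$\tilde k=k+\|y\|_\infty\sum_i|\kappa_i-\tilde\kappa_i|.$$
As a function of $s$, $\varepsilon\tilde k\to0$ in $L^2(a,b)$. For $w=\varepsilon\lambda m_\lambda[z]$ we obtain
$$\frac{dw}{ds}+\varepsilon^2(\lambda d)^4\le C\big(1+\|Y\|_\infty^2+w^2+\lambda^2\varepsilon^2\tilde k^2\big),$$
with $C$ independent of $\lambda$ and $n$.

Choose $\delta$ such that $C\int(2+\|Y\|_\infty^2)\,ds\le1/2$ on all intervals of length $\delta$. Suppose that $\|\zeta(r_n)\|_\infty\to0$, as is true for $r_n=a$. For fixed $\lambda$ we have $w(r_n)\to0$. Hence, for large $n$, $w\le1$ and $\int(\varepsilon d)^4ds\le\varepsilon^2\lambda^{-4}$ on $[r_n,r_n+\delta]\cap[a,b]$. There
$$\|\zeta_\pm\|_2\le1/\lambda,\qquad\|\zeta_\pm\|_\infty\le1/\lambda+\varepsilon d.$$
Since $\lambda$ is arbitrary, the convergence holds on this interval. We restart at suitable times in its second half and reach $b$ in finitely many steps.

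b) Let $A(s)=C_0/(s-a)$, with $C_0\ge1$ so large that $A>L|\tilde\kappa_i|$ on $(a,b]$. Put
$$\varrho(s)=\varepsilon(1+s-a)+2\int_a^s\|\zeta\|_\infty,\qquad\Delta=Z(s,x')-Z(s,x)-A(x'-x+\varrho).$$
Then $\Delta<0$ for $s$ near $a$, and for $x=x'$. A first zero cannot have $x=0$ or $x'=1$, because $|Z_x|<A$ at the ends. At an interior first zero, $Z_x(x)=Z_x(x')=A$ and $Z_{xx}(x')\le0\le Z_{xx}(x)$. Therefore
$$0\le\Delta_s\le-(A^2+A')(x'-x+\varrho)+2A\|\zeta\|_\infty-A\varrho'<0,$$
a contradiction. So $\Delta<0$, which gives (3.3).

c) Let $\eta'=C(\eta+\|\zeta\|_\infty+\varepsilon)$ and $\eta(r)=\varepsilon$, where $C>\max|B_x|+\max|B_{xx}|$. Then $\eta\to0$ uniformly. For large $n$, the hypotheses exclude a first zero of $Z-B-\eta$ at the ends. At an interior first zero,
$$0\le(Z-B-\eta)_s\le-(B+\eta+\zeta)B_x+\varepsilon B_{xx}-B_s-\eta'<0.$$
Hence $Z<B+\eta$. The lower bound is proved in the same way. ■

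We now pass to the limit. The equation and the bound $\|Y^n_\pm\|_2\le\mu_\pm^n$ give $Y^n(s)\rightharpoonup Y(s)$ for every $s\in S$, with $Y$ weakly continuous. By Lemma 3.2 a), b) and Helly's theorem,
$$Y^n(s)\to Y(s)\quad\text{in }L^2(\Omega)\text{ for every }s\in S.\tag{3.4}$$
The limit satisfies $|Y(s)|\le\Lambda(s)$, $Y_s+(Y^2/2)_x=0$ and $Y_x\le C$. It is thus an entropy solution. Its inflow velocities are
$$w_0(s)=Y(s,0+),\qquad w_1(s)=-Y(s,1-).$$

By (2.1) and (3.1), the functions $\varepsilon\Psi^n(t_n+\varepsilon s,x)$ converge pointwise, after subtraction of constants, to a locally Lipschitz function $\Phi$ with $\Phi_x=-Y$ and $\Phi_s=Y^2/2$. Letting $x\to i$ and using (2.1) again, we find
$$\Phi_s(s,i)=\tfrac12w_i(s)^2,\qquad Y^n(\cdot,i)^2\rightharpoonup w_i^2\quad\text{in }L^2_{\rm loc}(S).\tag{3.5}$$

We recall two classical properties of such solutions, see Lax (1957) and Dafermos (1977).

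*Hopf–Lax inequality:* for $r<s$ and $x,\xi\in\overline\Omega$,
$$\Phi(s,x)\ge\Phi(r,\xi)-\frac{(x-\xi)^2}{2(s-r)}.\tag{3.6}$$

*Characteristics:* let $c$ be a one-sided limit of $Y(s)$ at $x\in\overline\Omega$. Then equality holds in (3.6) along the line $\xi=x-c(s-r)$, $r<s$, as long as it stays in $\overline\Omega$. At its points with $\xi\in\Omega$, the function $Y(r)$ is continuous with value $c$. In particular, two characteristics cannot cross at such points.

PROPOSITION 3.3 *There are $s_i\in[-\infty,\sup S]$ and functions $p_i$, positive and locally Lipschitz on $(-\infty,s_i)$ and zero elsewhere, with the following properties.*

a) *$Y^n(\cdot,0)_+\to p_0$ and $Y^n(\cdot,1)_-\to p_1$ a.e. If $s_i>-\infty$, then the end $i$ is amplifying and $(1/p_i)'\ge-\bar\kappa_i$ on $(-\infty,s_i)$.*

b) *$|w_i|=p_i$ for a.e. $s<s_i$, and $w_i\le0$ for a.e. $s>s_i$. Locally, $(w_i^2)'\ge-C$ in the sense of distributions.*

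c) *If a characteristic of speed $c\ne0$ leaves the end $i$ at time $r$, then $r<s_i$, $p_i(r)=|c|$, and $w_i>0$ on some interval $(r,r+\delta)$.*

d) *For every $s\in S$, $\limsup_n\mu_+^n(s)\le\sup_{r<s}p_0(r)$ and $\limsup_n\mu_-^n(s)\le\sup_{r<s}p_1(r)$.*

e) *If $\kappa_i$ is constant, then $(1/p_i)'=-\kappa_i$ a.e. on $\{w_i>0\}$.*

Proof. Let $i=0$. We work on intervals $[a,b]$ that exhaust $S$ and take a diagonal subsequence, along which $\|\zeta^n(s)\|_\infty\to0$ for a.e. $s$.

*Barriers.* For $0<h\le1/8$, let $\chi_h$ be smooth on $\mathbb R$, with $\chi_h=0$ on $(-\infty,h]$, $0\le\chi_h'\le1$ and $\chi_h(x)\ge x-2h$. For $0<q\le L+1$ and $\kappa>0$ in a bounded range, let $B^\pm$ solve $B_s+BB_x=0$ on $\mathbb R$ with
$$B^\pm(r,x)=q(1-\kappa x)\pm N\chi_h(x).$$
Here $N$ is so large that $\pm B^\pm(r)>L$ on $[1/2,3/2]$.

These solutions are smooth for $0\le s-r\le\delta$, where $\delta\le1/(2L)$ depends on $N$ but not on $h,q,\kappa$. If $|B^\pm(s,1)|\le L$, the characteristic through $(s,1)$ would start in $[1/2,3/2]$, which is impossible. Hence $\pm B^\pm(s,1)>L$. At the other end,
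$$\frac1{B^\pm(s,0)}=\frac1q-\kappa(s-r),\qquad\partial_{\mathbf n}B^\pm(s,0)=\kappa B^\pm(s,0).$$

*Proof of a) and b).* If $\bar\kappa_0\le0$, Proposition 2.2 gives $\int\|Y^n_+\|_\infty^2ds=O(\varepsilon)$, and we take $p_0=0$.

Let $\bar\kappa_0>0$, and suppose that $Z^n(r,0)_+\to p$ along some subsequence. Take $q>p$ and $\kappa>\bar\kappa_0$. By (3.3), $Z^n(r)\le B^+(r)$ for large $n$, provided $N\ge C+\kappa q$ and $2Nh<q-p$. Apply Lemma 3.2 c), and then let $q\downarrow p$ and $\kappa\downarrow\bar\kappa_0$. Along the same subsequence,
$$\liminf_n\frac1{Z^n(s,0)_+}\ge\frac1p-\bar\kappa_0(s-r)\qquad(0\le s-r\le\delta),\tag{3.7}$$
with the convention $1/0=\infty$.

Now choose a subsequence for which $Z^n(s,0)_+$ has a limit $p_0(s)$ at all rational $s$. By (3.7), $1/p_0+\bar\kappa_0s$ is non-decreasing. Applied from both sides, (3.7) gives convergence at every continuity point of the monotone extension. Thus $p_0$ is positive before some time $s_0$ and zero after it, and $Y^n(\cdot,0)_+\to p_0$ a.e.

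In both cases, (3.3) gives $w_0\le p_0$ a.e., and (3.5) gives $w_0^2=p_0^2$ a.e. on $(-\infty,s_0)$. The function $Y$ is locally of bounded variation. If $Y^*$ denotes the mean of its one-sided values, the product rule of Vol'pert (1967) gives
$$(Y^2)_s=2Y^*Y_s=-2(Y^*)^2Y_x\ge-C.$$
Letting $x\to0$, we get $(w_0^2)'\ge-C$. Together with the monotonicity above, this shows that $p_0$ is locally Lipschitz on $(-\infty,s_0)$.

*Proof of c).* We have $Y(r+h,ch)=c$, so $w_0(r+h)\ge c-Cch>0$ for small $h>0$. By b), $r<s_0$. By (3.5) and equality in (3.6),
$$\int_0^{ch}Y(r+h,x)\,dx=\Phi(r+h,0)-\Phi(r+h,ch)=\frac h2\big(p_0(r)^2+c^2\big)+o(h).$$
Since $Y_x\le C$, the left-hand side is at most $ch\,p_0(r)+o(h)$ for a.e. $h$. Hence $(p_0(r)-c)^2\le0$.

*Proof of d).* By (3.3), up to an error $Ch+o(1)$, the value $Z^n(s,x)$ is at most $Z^n(s,0)$ if $x\le h$, and at most the mean of $Z^n(s)$ over $(x-h,x)$ if $x>h$. Thus, for a.e. $s$,
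$$\limsup_n\mu_+^n(s)\le\limsup_n\|Y^n_+(s)\|_\infty\le\max\{p_0(s),\|Y_+(s)\|_\infty\}.$$
By c), each positive value of $Y(s)$ is an earlier value of $p_0$. This proves d) for a.e. $s$, and (3.2) extends it to every $s$.

*Proof of e).* Let $r<s_0$ and $w_0(r)>0$. For small $x$, c) gives
$$Y(r,x)=p_0\big(r-x/Y(r,x)\big)\ge p_0(r)-Cx.$$
By (3.3) and (3.4), after enlarging $C$, we get $Z^n(r,x)\ge p_0(r)-Cx-o(1)$ uniformly on $\overline\Omega$.

Take $q<p_0(r)$, $0<\kappa<\kappa_0$, $N\ge C$ and $2Nh<p_0(r)-q$. Then $Z^n(r)\ge B^-(r)$ for large $n$. Apply Lemma 3.2 c), and let $q\uparrow p_0(r)$ and $\kappa\uparrow\kappa_0$. This yields $1/p_0(s)\le1/p_0(r)-\kappa_0(s-r)$ for small $s-r>0$. Together with a), it proves e). ■

LEMMA 3.4 *If $s_i>-\infty$, then $Y(s)\ne0$ a.e. in $\Omega_i$, for every $s\in S$.*

Proof. Let $i=0$, and let $Y(s)$ vanish at a continuity point $x\in\Omega$. The characteristic through $(s,x)$ is vertical, so we may normalize $\Phi(r,x)=0$ for all $r\le s$. Using (3.6) once from $(r,0)$ to $(s,x)$, and once from $(r',x)$ to $(r,0)$ with $r'\to-\infty$, we get
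$$0\le\Phi(r,0)\le\frac{x^2}{2(s-r)}.$$
Proposition 3.3 a) gives $p_0(r)\ge\ell_0/(C+|r|)$ for large negative $r$. By (3.5),
$$\frac{\ell_0^2}{C+|r|}\le\int_{-\infty}^rp_0^2\le\frac{x^2}{s-r}.$$
Letting $r\to-\infty$ gives $x\ge\ell_0$. ■

## 4. Classification of blow-up

In this section $\sigma_0,\sigma_1$ are constant. For a rescaled sequence, put $\tau_i=1/p_i$. We call an end $i$ with $s_i>-\infty$ *dominated* if the other end $j$ satisfies $s_j>-\infty$ and $\ell_i\le\ell_j-1$.

LEMMA 4.1 a) *Let $s_i>-\infty$. If $i$ is not dominated, then $\tau_i'=-1/\ell_i$ a.e. on $(-\infty,s_i)$. If it is dominated, then $-1/\ell_i\le\tau_i'\le-1/(\ell_j-1)$ a.e. there.*

b) *If $S=\mathbb R$, then $p_0=p_1=0$.*

Proof. a) By Proposition 3.3 b) and e), we need only consider the set $A=\{s<s_i:w_i(s)=-p_i(s)\}$. For $s\in A$, the characteristic that reaches $(s,i)$ left the end $j$ at time $r(s)=s-\tau_i(s)$. By Proposition 3.3 c) and e), $s_j>-\infty$, $\tau_i(s)=\tau_j(r(s))$, and $\tau_j$ has slope $-\kappa_j$ on a right neighbourhood of $r(s)$.

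Characteristics do not cross, so $r$ is non-decreasing on $A$. Differentiating from the right within $A$, we find a.e. on $A$ that
$$\tau_i'=-\kappa_j(1-\tau_i'),\qquad1-\tau_i'\ge0.$$
Hence $\kappa_j<1$ and $\tau_i'=-1/(\ell_j-1)$. Since $\tau_i'\ge-1/\ell_i$, the set $A$ can have positive measure only if $i$ is dominated.

b) Suppose that $s_0>-\infty$. By a), $s_0<\infty$ and $p_0$ is increasing on $(-\infty,s_0)$. By Proposition 3.3 b), $w_0^2$ stays positive for a short time after $s_0$, so $w_0(s')<0$ for some $s'>s_0$. The characteristic that reaches $(s',0)$ left the end $1$ before time $s_1$. In particular, $s_1>-\infty$. By symmetry, another characteristic leaves the end $0$ before $s_0$ and reaches the end $1$ after $s_1$. These two characteristics cross, which is impossible. ■

THEOREM 4.2 *Let $\sigma_0,\sigma_1$ be constant, $y_0\in L^\infty(\Omega)$, $f\in L^2(Q)$ and $u,v\in L^2(0,T)$. Suppose that $y$ blows up at $T_*\le T$. Then there is a non-empty set $I$ of amplifying ends such that*
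$$\lim_{t\uparrow T_*}(T_*-t)\,y(t)=-\Pi'\quad\text{in }L^2(\Omega),\qquad\Pi(x)=\frac12\max_{i\in I}(\ell_i-|x-i|)_+^2.\tag{4.1}$$
*The limit is nonzero a.e. in $\bigcup_{i\in I}\Omega_i$. Moreover, $y$ is bounded on $(T_*/2,T_*)\times K$ for every compact set $K\subset\Omega\setminus\bigcup_{i\in I}\overline{\Omega_i}$.*

Proof. *Step 1: the rate.* The function $M$ is unbounded, since $\|y\|_2\le2M$. For large $n$, let $t_n$ be the first time at which $M=2^n$. If $2^n(t_{n+1}-t_n)$ were unbounded, the choice $\varepsilon_n=2^{-n}$ would give a rescaled sequence on $\mathbb R$ with $\max_\pm\mu_\pm^n(0)=1$. This contradicts Lemma 4.1 b) and Proposition 3.3 d). Summation gives $T_*-t_n\le C2^{-n}$, and so
$$M(t)\le C/(T_*-t).\tag{4.2}$$

Let $0\in I$ if $m_+$ is unbounded, and $1\in I$ if $m_-$ is unbounded. If $0\in I$, then (2.3) shows that the unbounded function $w=m_++C\int_t^{T_*}k^2$ satisfies $w'\le Cw^2$. Hence $m_+(t)\ge c/(T_*-t)$ near $T_*$. The same holds for $m_-$ if $1\in I$.

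*Step 2: the profile.* Take any $\varepsilon_n\downarrow0$, and now let $t_n=T_*$. By (4.2) this gives a rescaled sequence on $(-\infty,0)$ with $|Y(s)|\le C/|s|$. We can therefore normalize $\Phi$ so that $\Phi\to0$ uniformly as $s\to-\infty$.

If $i\notin I$, then $p_i=0$ by (3.1). If $i\in I$, then $p_i$ is unbounded near $s=0$, by Step 1 and Proposition 3.3 d). So $i$ is amplifying, $s_i=0$ and $\tau_i(0-)=0$. Lemma 4.1 a) and (3.5) give
$$\Phi(s,i)=\frac{\ell_i^2}{2|s|}\ \text{ if $i$ is not dominated},\qquad\Phi(s,i)\le\frac{(\ell_j-1)^2}{2|s|}\ \text{ if it is}.$$

Next,
$$\Phi(s,x)=\max_{i\in I}\ \sup_{r<s}\Big[\Phi(r,i)-\frac{|x-i|^2}{2(s-r)}\Big].$$
Indeed, "$\ge$" is (3.6). If a characteristic through $(s,x)$ has nonzero speed, it comes from an end in $I$, and equality follows. If it is vertical, then $\Phi(s,x)=0$, while each supremum is non-negative.

For $\ell>0$ and $\xi\ge0$, elementary maximization gives
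$$\sup_{r<s}\Big[\frac{\ell^2}{2|r|}-\frac{\xi^2}{2(s-r)}\Big]=\frac{(\ell-\xi)_+^2}{2|s|}.$$
If $i$ is dominated, then $j$ is not, and $\ell_i-|x-i|\le\ell_j-1-|x-i|\le\ell_j-|x-j|$. So a dominated end contributes neither to $\Phi$ nor to $\Pi$. In all cases $\Phi=\Pi/|s|$. The sequence $\varepsilon_n$ was arbitrary, so (3.4) at $s=-1$ proves (4.1).

*Step 3: boundedness outside the zones.* Let $a_i(\varepsilon)=\varepsilon\Psi(T_*-\varepsilon,i)$. By Step 2,
$$a_i(\varepsilon)-\tfrac12a_i(2\varepsilon)\to\Phi(-1,i)-\Phi(-2,i)=\tfrac12\Pi(i).$$
Iteration gives $a_i(\varepsilon)\to\Pi(i)$. By (2.1), the function $\phi=e^{\Psi/2}$ satisfies
$$\phi_t-\phi_{xx}=P\phi,\qquad P=-\frac12\int_0^xf\,d\xi,\qquad c\le\phi(t,i)=\exp\frac{2\Pi(i)+o(1)}{4(T_*-t)}.$$
Since $|P|\le k$, the maximum principle bounds $\phi$ below by a positive constant.

If $K\ne\emptyset$, then $\ell_i<1$ for $i\in I$. So $2\Pi(i)=\ell_i^2$ for $i\in I$, and $\Pi(i)=0$ otherwise. Hence there is $\eta>0$ with $|x-i|^2\ge2\Pi(i)+2\eta$ near $K$, for $i=0,1$. Comparison with the Poisson integrals of the two half-lines gives, near $K$,
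$$\phi(t,x)\le C+C\sum_i\int_0^t(t-r)^{-3/2}\exp\Big(\frac{2\Pi(i)+\eta}{4(T_*-r)}-\frac{|x-i|^2}{4(t-r)}\Big)dr\le C,$$
because $t-r\le T_*-r$.

Finally, $(\partial_t-\partial_{xx})\phi_x=P\phi_x+P_x\phi$, with $P\in L^2(0,T;L^\infty(\Omega))$ and $P_x\in L^2(Q)$. Interior energy estimates bound $\phi_x$ near $K$ successively in $L^2(L^2)$, $L^\infty(L^2)$ and $L^\infty(H^1)$. Thus $y=-2\phi_x/\phi$ is bounded on $(T_*/2,T_*)\times K$. ■

## 5. Existence of optimal controls

A triple $(y,u,v)\in W(0,T)\times U_{\sf ad}\times V_{\sf ad}$ that solves (1.1) is called *feasible*.

THEOREM 5.1 *Assume one of the following conditions.*

a) *$\sigma_0,\sigma_1\in L^\infty(0,T)$, and each amplifying end satisfies*
$$\operatorname*{ess\,inf}_{0<t<T}\int_{\Omega_i}\alpha_Q(t,x)\,dx>0.$$

b) *$\sigma_0,\sigma_1$ are constant, and each amplifying end satisfies, for some $\delta>0$,*
$$\int_{\Omega_i}\alpha_\Omega\,dx+\operatorname*{ess\,inf}_{T-\delta<t<T}\int_{\Omega_i}\alpha_Q(t,x)\,dx>0.$$

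*Then every set of feasible triples on which $J$ is bounded is bounded in $W(0,T)\times L^2(0,T)^2$. If a feasible triple exists, then* (P) *has a solution.*

Proof. Let $(y^n,u^n,v^n)$ be feasible with bounded cost. The controls are bounded, since $\beta,\gamma>0$. By (L1), it suffices to bound $\max_{[0,T]}M^n=M^n(t_n)$.

Suppose that $\varepsilon_n=1/M^n(t_n)\to0$. By (2.3), the times $t_n$ stay away from $0$. We obtain a rescaled sequence on $(-\infty,0]$ with $\max_\pm\mu^n_\pm(0)=1$. By Proposition 3.3 d), some end $i$ has $s_i>-\infty$, and this end is amplifying.

In case a), the weights $\alpha^n(s,x)=\alpha_Q(t_n+\varepsilon_ns,x)$ converge weakly-$*$ on $(-1,0)\times\Omega$ to some $\alpha\ge0$ with $\int_{-1}^0\int_{\Omega_i}\alpha>0$. The bound on the cost gives
$$\int_{-1}^0\int_\Omega\alpha^n(Y^n)^2\,dx\,ds\le\varepsilon_n\int_Q\alpha_Q(y^n)^2\,dx\,dt\to0.$$
By (3.4), $\alpha Y^2=0$ a.e. This contradicts Lemma 3.4.

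In case b), $(T-t_n)/\varepsilon_n$ is bounded. Otherwise we would have a rescaled sequence on $\mathbb R$ that contradicts Lemma 4.1 b). We may therefore centre the rescaling at $T$ instead of $t_n$. By (3.2), $\max_\pm\mu_\pm^n(s)\ge1/2$ for some fixed $s<0$ along a subsequence, so again $s_i>-\infty$ for an amplifying end $i$. If the second term in b) is positive for this end, we conclude as before. Otherwise $\int_{\Omega_i}\alpha_\Omega>0$, and
$$\int_\Omega\alpha_\Omega Y^n(0)^2\,dx\le C\varepsilon_n^2$$
contradicts Lemma 3.4 at $s=0$.

A minimizing sequence is thus bounded and has a weak limit point. The compact embedding $W(0,T)\subset L^2(0,T;C(\overline\Omega))$ lets us pass to the limit in (1.1). The admissible sets are weakly closed and $J$ is weakly lower semicontinuous, so the limit solves (P). ■

REMARK 5.2 *Without control constraints a feasible triple always exists. Solve (1.1) with $u=v=0$ up to a small time $t_1$ at which $y(t_1)\in H^1(\Omega)$. Continue with the constant Dirichlet values $y(t_1,i)$. The Dirichlet problem has a global solution in $L^2(t_1,T;H^2(\Omega))\cap H^1(t_1,T;L^2(\Omega))$, and (1.1b) then defines $u,v\in L^2(0,T)$.*

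## 6. An example without an optimal control

THEOREM 6.1 *Let $\sigma_0,\sigma_1$ be constant, and let $i$ be an amplifying end with $\ell_i<1$. Suppose that $\alpha_Q=0$ on $(0,T)\times\Omega_i$, that $\alpha_\Omega=0$ in a neighbourhood of $\overline{\Omega_i}$, and that $U_{\sf ad}$ and $V_{\sf ad}$ contain an $L^\infty$-neighbourhood of $0$. Then there are smooth $f,y_0$ and square integrable $z_Q,z_\Omega$ for which* (P) *has feasible triples but no solution.*

Proof. Let $i=0$, $\ell=\ell_0$ and $\tau=T-t$, where $-1\le t<T$. The functions
$$\phi^\pm(t,x)=\int_0^\infty e^{\pm\xi(\ell-x)-\xi^2\tau}\,d\xi$$
solve the heat equation, and $\phi^++\phi^-=\sqrt{\pi/\tau}\,e^{(\ell-x)^2/(4\tau)}$. Up to $t=T$, $\phi^+$ is smooth for $x>\ell$, and $\phi^-$ is smooth for $x<\ell$.

Choose smooth cut-off functions $0\le\chi_0,\chi_1\le1$ with supports in $[0,\ell)$ and $(\ell,1]$, equal to $1$ near $0$ and near $1$, respectively. Put
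$$\phi=(1-\chi_1)\phi^++\chi_0\phi^-+\chi_1,\qquad R=\phi_t-\phi_{xx},\qquad P=R/\phi.$$
Then $\phi$ is non-decreasing in $t$ and bounded below by a positive constant. Both $R$ and $P$ are supported in $\operatorname{supp}\chi_0'\cup\operatorname{supp}\chi_1'$ and are smooth up to $t=T$.

The function $\bar y=-2\phi_x/\phi$ solves (1.1a) with $f=-2P_x$. It equals $(\ell-x)/\tau$ near $x=0$ and vanishes near $x=1$. So it satisfies (1.1b) with $u=v=0$, and it blows up at time $T$. We take $y_0=\bar y(0)$.

The quotient $-\phi_x^+/\phi^+$ is the mean of $\xi$ with respect to the weight defining $\phi^+$, so it decreases in both $x$ and $\tau$. Evaluating it at $x=\ell$ and at $\tau=0$ gives
$$|\bar y|\le C\min\{\tau^{-1/2},(x-\ell)^{-1}\}\qquad(x>\ell).$$
Thus $\bar y\in L^2((-1,T)\times(\ell,1))$. Set $z_Q=\bar y$ for $x>\ell$, and $z_\Omega=\bar y(T)$ on the support of $\alpha_\Omega$. Extend both by zero.

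We now delay the blow-up by small controls. For $0<\delta<1$, let $\psi^\delta$ be the bounded solution on $(0,T)\times\mathbb R$ of
$$\psi_t-\psi_{xx}-P\psi=R(t)\frac{\phi(t-\delta)}{\phi(t)}-R(t-\delta),$$
where $P$ and $R$ are extended by zero. Its initial value is a smooth, compactly supported extension of $\phi(0)-\phi(-\delta)$, of size $O(\delta)$ in $C^3$. The right-hand side is uniformly bounded, tends to zero pointwise, and is supported in a fixed compact subset of $\Omega$. Hence $\psi^\delta,\psi_x^\delta\to0$ uniformly, and $\psi^\delta_{xx}\to0$ uniformly at $x=0,1$.

For small $\delta$, the function $\phi^\delta=\phi(\cdot-\delta)+\psi^\delta$ is positive, solves $\phi^\delta_t-\phi^\delta_{xx}=P\phi^\delta$, and has the initial value $\phi(0)$. Therefore
$$y^\delta=-2\phi_x^\delta/\phi^\delta=\bar y(\cdot-\delta)-2\partial_x\log\Big(1+\frac{\psi^\delta}{\phi(\cdot-\delta)}\Big)$$
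belongs to $W(0,T)$ and solves (1.1a) and (1.1c). Near the ends, $1/\phi$ has bounded $x$-derivatives. So the controls $u^\delta,v^\delta$ defined by (1.1b) tend to zero uniformly, and they are admissible for small $\delta$. Also,
$$|y^\delta-\bar y(\cdot-\delta)|\le o(1)\big(1+|\bar y(\cdot-\delta)|\big).$$
By continuity of translations in $L^2$, and by smoothness of $\bar y$ on the support of $\alpha_\Omega$, we get $J(y^\delta,u^\delta,v^\delta)\to0$.

A solution of (P) would thus have cost zero, and hence $u=v=0$. Its state would be $\bar y$, which is not in $W(0,T)$. ■

COROLLARY 6.2 *Let $\sigma_0,\sigma_1$ be constant, $U_{\sf ad}=V_{\sf ad}=L^2(0,T)$, $\alpha_\Omega=0$, and $\alpha_Q(t,x)=\alpha(x)$ with $\int_\Omega\alpha\,dx>0$. Then* (P) *has a solution for all $f,y_0,z_Q$ if and only if $\int_{\Omega_i}\alpha\,dx>0$ for each amplifying end $i$.*

Proof. Sufficiency follows from Theorem 5.1 and Remark 5.2. If the condition fails at the end $i$, then $\Omega_i\ne\Omega$, so $\ell_i<1$ and Theorem 6.1 applies. ■

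## Appendix A. Proof of Theorem 2.3

### A.1. Global existence

If $\sigma_0\le0\le\sigma_1$, Proposition 2.2 bounds both $\|y_+(t)\|_2$ and $\|y_-(t)\|_2$. The first assertion follows from (L1).

### A.2. Blow-up

By reflection we may assume that the end $0$ is amplifying. Let $t_*\in(0,T)$ be a Lebesgue point of $\kappa_0$ with value $\kappa_*>0$. Put $\theta(x)=A\exp(-\kappa_*x/2-Nx^2)$, with first $N$ and then $A$ large. Then
$$\theta'\le-2,\qquad-\theta'(0)<\kappa_*\theta(0),\qquad\theta'(1)<-\|\kappa_1\|_{L^\infty(0,T)}\,\theta(1).$$

Let $y^\varepsilon$ be the solution with $f=g_0=g_1=0$ and $y^\varepsilon(t_*-\varepsilon)=\theta/\varepsilon$, and set $Y^\varepsilon(s)=\varepsilon y^\varepsilon(t_*-\varepsilon+\varepsilon s)$. By (2.3), there is $\delta\in(0,1/4)$ such that, for all small $\varepsilon$, $Y^\varepsilon$ exists on $[0,\delta]$ with $\mu_\pm$ uniformly bounded.

Along any sequence $\varepsilon\to0$, the rescaled coefficient $\kappa_0$ tends to $\kappa_*$ in $L^2(0,\delta)$. The proof of Lemma 3.2 uses only the interval $[a,b]$. After smoothing the coefficients as in Section 3, we can therefore apply it on $[0,\delta]$, with $\tilde\kappa_0=\kappa_*$ and the coefficient at $x=1$ unchanged.

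The function $B=\theta/(1-2s)$ satisfies $B_s+BB_x\le0$ and the strict boundary inequalities for a lower barrier. Hence
$$Y^\varepsilon\ge\frac{\theta}{1-2s}-o(1),$$
where the error tends to zero in $L^4(0,\delta;L^\infty(\Omega))$. So there is $\varepsilon_0\in(0,t_*)$ such that, for each $\varepsilon\le\varepsilon_0$, some $s\in[\delta/2,\delta]$ satisfies $Y^\varepsilon(s)\ge\theta/(1-s)$. With $\varepsilon'=(1-s)\varepsilon$, this reads
$$y^\varepsilon(t_*-\varepsilon')\ge\theta/\varepsilon',\qquad0<\varepsilon'\le(1-\delta/2)\varepsilon.\tag{A.1}$$

Now take $f=0$ and the constant $y_0=\theta(0)/\varepsilon_0$. Let $g_i=-\kappa_iy_0$ up to time $t_*-\varepsilon_0$, and $g_i=0$ afterwards. Then $y(t_*-\varepsilon_0)=y_0\ge\theta/\varepsilon_0$. If $y$ existed on $[0,t_*]$, repeated use of (A.1) and (L3) would give $\varepsilon_j\to0$ with $y(t_*-\varepsilon_j)\ge\theta/\varepsilon_j$. This contradicts $y\in C([0,t_*];L^2(\Omega))$. ■
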